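\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Minimum Number of Probes for Nonlinear Fractional-Order Networks with Generic Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine where probes must be placed in a \emph{nonlinear} fractional-order network so that their recordings fix its initial state. We consider continuous-time Caputo dynamics with one order per node and bounded trajectories. The vector field is analytic of finite type, a class that contains the analytic fields built from polynomials, exponentials and the usual sigmoids. The orders avoid a null set that does not depend on the vector field, and the couplings need not be generic.

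Suppose that every node has a path to a probe, and that no component of the vector field vanishes at the initial state. We prove that any other state with the same recording is its image under a symmetry of the network that shifts and rescales each node separately. If the equilibria also form a nonempty bounded set, this gives a necessary and sufficient condition for recovering almost every state, and an exact formula for the minimum number of probes. An optimal placement is found by matroid intersection, in polynomial time for rational polynomial fields of fixed degree. Finally, we exhibit an $n$-node network that needs one probe at almost all orders in $(0,2)^n$, but at least $n-1$ probes as an ordinary differential equation.
\end{abstract}

\section{INTRODUCTION}

Neural activity is nonlinear and has long memory~\cite{Lundstrom}. Fractional-order networks are a standard way to model both features~\cite{Kaslik,Reed}. Since few probes can be implanted, one wants to know how many are needed to recover the state, and where to put them. Pequito, Bogdan and Pappas~\cite{PBP} posed this question for linear discrete-time models with a separate order at each node. They proposed a matching algorithm, in the line of~\cite{PKA}, and asked for extensions to larger classes of systems.

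Linear fractional-order systems have rank and Gramian tests for observability~\cite{Matignon,Guermah}, and there are several methods for selecting their sensors; see~\cite{Gupta,Reed}. Much less is known in the nonlinear case. There are sufficient conditions obtained from a linear part and a contraction argument~\cite{Balachandran}, and local rank conditions in discrete time~\cite{Mozyrska}. The theory of Hermann and Krener~\cite{HK} does not transfer, because fractional derivatives do not obey the usual chain rule. We know of no earlier necessary and sufficient condition for global state recovery in a general class of nonlinear fractional-order networks.

For ordinary differential equations, every node must have a path to a probe. Liu, Slotine and Barab\'asi~\cite{LSB} observed that this is often enough, and that symmetries cause exceptions; see also~\cite{Whalen}. Graph conditions are known to suffice for generic vector fields~\cite{Joly}, or in a structural sense~\cite{Angulo}. For a \emph{given} vector field, however, the hidden symmetries can be arbitrary nonlinear maps. We show that heterogeneous memory removes all ambiguities except those of the simplest kind.

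\textbf{Main Contribution: } We treat continuous-time networks with analytic fields of finite type and bounded trajectories, for all orders outside one null set. Call a state regular if no component of the field vanishes there.
\begin{enumerate}
\item If every node has a path to a probe, a regular state can be confused only with its images under node-wise affine symmetries. If the field is also nonlinear in every unprobed direction, one recording determines the entire field, given the orders, up to a node-wise affine change of variables (Theorem~\ref{main}).
\item If the equilibria form a nonempty bounded set, generic observability is equivalent to a graph condition together with a rank condition over $\mathbb F_2$ (Theorem~\ref{conditions}).
\item Under the same assumptions, we give the exact minimum number of probes and an algorithm that attains it (Theorem~\ref{algorithmThm}).
\end{enumerate}

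Three earlier ideas are related to our proofs. Bhalekar and Patil~\cite{BP} argued that fractional systems have no curved invariant manifolds; Lemma~\ref{hull} is a statement of this kind for a single trajectory with several orders. Albertini and Sontag~\cite{AS} showed that the input-output behavior of a generic integer-order recurrent network determines its weights, up to signs and relabeling. They use external inputs, whereas we have none. Sontag~\cite{Sontag} showed that finitely many parameters can fit only finitely many generic conditions, and Lemma~\ref{gamma}(b) is an algebraic version of that principle.

Section~\ref{problem} states the problem, and Section~\ref{prelim} collects the tools. Section~\ref{results} contains the main results and their proofs. Section~\ref{example} gives an example, and Section~\ref{conclusions} lists what remains open.

\section{Problem Statement}\label{problem}

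Let $I^a u(t)=\frac1{\Gamma(a)}\int_0^t(t-\tau)^{a-1}u(\tau)\,d\tau$. For $f:\R^n\to\R^n$ and $\alpha\in(0,\infty)^n$, consider the network
\begin{equation}\label{dyn}
x_i(t)=x_i(0)+I^{\alpha_i}[f_i(x)](t),\qquad i=1,\ldots,n.
\end{equation}
This is the Caputo equation $D^{\alpha_i}x_i=f_i(x)$, with zero initial derivatives when $\alpha_i>1$. A set $\J\subseteq\{1,\ldots,n\}$ of dedicated probes gives the \emph{recording}
\begin{equation}\label{out}
\big(x_j(t)\big)_{j\in\J},\qquad t_1<t<t_2,
\end{equation}
where $0\le t_1<t_2$ are arbitrary. A state $x(0)$ is \emph{determined} if no other state in $\R^n$ gives the same recording. It is \emph{regular} if $f_i(x(0))\neq0$ for all $i$. The network is \emph{generically observable} from $\J$ if almost every state is determined.

\begin{definition}
A real-analytic map on a Euclidean space is of \emph{finite type} if, at each point, its Taylor coefficients lie in a subfield of $\R$ of finite transcendence degree over $\mathbb Q$. \hfill$\diamond$
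\end{definition}

Polynomials with arbitrary real coefficients are of finite type, and so are $\exp$, $\sin$, $\tanh$ and $\arctan$. For instance, the Taylor coefficients of $\tanh$ at $a$ lie in $\mathbb Q(\tanh a)$. The class is closed under sums, products, composition, differentiation, and division by nowhere vanishing functions.

For $m\in\mathbb N^n$, where $0\in\mathbb N$, write $|m|=\sum_i m_i$ and $\gamma_m=\Gamma(1+m\cdot\alpha)$.

\begin{definition}
The order vector $\alpha$ is \emph{admissible} if the numbers $\gamma_m$, $m\ne0$, are algebraically independent over $\mathbb Q$. \hfill$\diamond$
\end{definition}

Almost every $\alpha$ is admissible (Lemma~\ref{gamma}). For the placement problem we assume the following.
\begin{itemize}
\item[\textbf{A1}] The vector $\alpha$ is admissible, $f$ is of finite type, and no $f_i$ is identically zero.
\item[\textbf{A2}] Every trajectory of \eqref{dyn} exists on $[0,\infty)$ and is bounded.
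\item[\textbf{A3}] The set $\{x:f(x)=0\}$ is nonempty and bounded.
\end{itemize}
Under A1, almost every state is regular. Assumptions A2 and A3 hold for every \emph{leaky} network
\begin{equation}\label{leaky}
f_i(x)=-d_ix_i+q_i(x),\qquad d_i>0,\quad q_i\text{ bounded and analytic},\quad 0<\alpha_i<2.
\end{equation}
Indeed, A3 follows from Brouwer's theorem. A2 follows from variation of constants, because the Mittag-Leffler function $E_a(-dt^a)$ is bounded and $t^{a-1}E_{a,a}(-dt^a)$ is integrable for $0<a<2$ and $d>0$~\cite{Podlubny}.

\noindent$\mathcal P_1$\quad Under A1--A3, find a set $\J$ of minimum size from which \eqref{dyn} is generically observable.

\section{PRELIMINARIES AND TERMINOLOGY}\label{prelim}

The digraph $\mathcal D(f)$ has an edge $k\to i$ if $\partial f_i/\partial x_k\not\equiv0$. The digraph $\mathcal D(A)$ of a matrix has an edge $k\to i$ if $A_{ik}\ne0$. Paths of length zero are allowed. A strongly connected component (SCC) is a \emph{sink} if no edge leaves it; these are the non-bottom linked SCCs of~\cite{PBP}. Every node has a path to $\J$ if and only if $\J$ meets every sink SCC. The support of a space of row vectors is the union of the supports of its elements.

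A map $\Phi$ is \emph{node-wise affine} if $\Phi(x)=\Lambda x+v$ with $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ invertible. It \emph{fixes node $j$} if $\Phi_j(x)\equiv x_j$. It is a \emph{symmetry} of $f$ if $f\circ\Phi=\Lambda f$. More generally, if $g\circ\Phi=\Lambda f$, then \eqref{dyn} shows that $\Phi$ maps trajectories of $f$ to trajectories of $g$.

\begin{lemma}\label{gamma}
(a) The vectors $\alpha$ that are not admissible form a Lebesgue null set.

(b) Let $\alpha$ be admissible and let $\mathbb K\subset\R$ be a field of finite transcendence degree. Put $\mathbb K_k=\mathbb K(\gamma_m:|m|<k)$. There is $k_0\geq1$ such that, for every $k\ge k_0$, the numbers $\gamma_m$ with $|m|\ge k$ are algebraically independent over $\mathbb K_k$. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
(a) There are countably many integer polynomials, and the $\gamma_m$ are analytic in $\alpha$. So it suffices to show that no nonzero polynomial in finitely many $\gamma_m$ vanishes for all $\alpha$. We use the standard argument for hypergeometric terms~\cite{PWZ}.

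Restrict $\alpha$ to a ray on which these $\gamma_m$ become $\Gamma(1+b_lu)$, $u>0$, with distinct positive integers $b_l$. The monomial $M_k(u)=\prod_l\Gamma(1+b_lu)^{k_l}$ satisfies
\[
M_k(u+1)=r_k(u)M_k(u),\qquad r_k(u)=\prod_l\prod_{i=1}^{b_l}(b_lu+i)^{k_l}.
\]
Suppose that the $M_k$ are linearly dependent over $\R(u)$, and take a dependency with the fewest terms. Its shift by $u\mapsto u+1$ must be proportional to it. Hence $r_k/r_{k'}=c(u+1)/c(u)$ for some $k\ne k'$ and some nonzero $c\in\R(u)$.

The orders of $c(u+1)/c(u)$ sum to zero along each coset of $\mathbb Z$. But all zeros and poles of $r_k/r_{k'}$ lie in $[-1,0)$. If $b_l$ is largest subject to $k_l\ne k'_l$, the order at $-1/b_l$ is $k_l-k'_l\neq0$. This is a contradiction.

(b) List the $\gamma_m$, $m\neq0$, by nondecreasing $|m|$, and let $d$ be the transcendence degree of $\mathbb K$. The first $r$ of them generate an extension of $\mathbb K$ of transcendence degree at least $r-d$. So at most $d$ of them are algebraic over the field generated by $\mathbb K$ and their predecessors. Choose $k_0$ beyond these.
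\end{IEEEproof}

For admissible $\alpha$, the exponents $m\cdot\alpha$ are pairwise distinct, since the $\gamma_m$ are.

To compare a trajectory $x$ of $f$ with a trajectory $x'$ of a second field $g$ with the same orders, put
\[
z(t)=\big(x(t)-x(0),\,x'(t)-x'(0)\big),\qquad F(w,w')=\big(f(x(0)+w),\,g(x'(0)+w')\big).
\]
Let $P_i$ be the projection of $\R^{2n}$ onto coordinates $i$ and $n+i$. Then $z=\sum_iP_iI^{\alpha_i}F(z)$. We write $[\,\cdot\,]_m$ for the coefficient of $s^m$ in a power series in $s=(s_1,\ldots,s_n)$.

\begin{lemma}\label{series}
Let $\alpha$ be admissible, let $f,g$ be analytic, and let $x,x'$ be bounded on $[0,\infty)$. Then $z$ is analytic on $(0,\infty)$. For small $t$, we have $z(t)=Z(t^{\alpha_1},\ldots,t^{\alpha_n})$, where $Z(s)=\sum_{m\ne0}z_ms^m$ converges near $0$ and
\begin{equation}\label{rec}
z_m=\sum_{i:\,m_i\geq1}\frac{\gamma_{m-e_i}}{\gamma_m}\,P_i\,[F(Z)]_{m-e_i}.
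\end{equation}
Moreover, for every analytic $h:\R^{2n}\to\R$:
\begin{enumerate}
\item[(a)] $h(z(t))\equiv0$ if and only if $h(Z)=0$;
\item[(b)] if $h(Z)$ is a polynomial in $s$, then it is constant. \hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use the rescaling trick of Angenent~\cite{Angenent}. For $s_i=t^{\alpha_i}$, the function $v(\tau)=z(t\tau)$ solves
\[
v=\sum_i s_iP_iI^{\alpha_i}F(v)\quad\text{in } C([0,1],\R^{2n}).
\]
This equation is analytic in $(s,v)$. In the norm $\sup_\tau e^{-\omega\tau}|v(\tau)|$, the operator $I^a$ has norm at most $\omega^{-a}$. Taking $\omega$ large shows that solutions are unique and that the linearized equation is invertible.

The analytic implicit function theorem~\cite{Deimling} now shows that $v$, and hence $z(t)=v(1)$, is analytic in $s$ near each point $(t^{\alpha_i})_i$ with $t\ge0$. Expand at $s=0$ and use $I^a\tau^b=\frac{\Gamma(1+b)}{\Gamma(1+a+b)}\tau^{a+b}$. By induction, the coefficient of $s^m$ in $v$ is $z_m\tau^{m\cdot\alpha}$, with $z_m$ as in \eqref{rec}.

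If $h(Z)\ne0$, its term with the least exponent $m\cdot\alpha$ dominates as $t\to0$. Together with analyticity in $t$, this gives (a). In case (b), $h(z(t))$ equals a finite sum of distinct nonnegative powers of $t$, first for small $t$ and then for all $t$. It is bounded, so it is constant.
\end{IEEEproof}

For an $n\times n$ matrix $A$ and $\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$, define the series
\[
R_A(\sigma)=(\mathbb I_n-\Sigma A)^{-1}\Sigma .
\]
Its $(i,k)$ entry is the sum, over the walks $k=i_0\to\cdots\to i_r=i$ in $\mathcal D(A)$, of $A_{i_ri_{r-1}}\cdots A_{i_1i_0}\,\sigma_{i_0}\cdots\sigma_{i_r}$.

\begin{lemma}\label{path}
Let $c$ be a row vector and $v$ a column vector. If $\mathcal D(A)$ has a path from $\supp v$ to $\supp c$, then $cR_A(\sigma)v\ne0$. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Take a shortest such path $i_0\to\cdots\to i_r$. Among its nodes only $i_0$ lies in $\supp v$, and there is no edge $i_a\to i_b$ with $b>a+1$. So it is the only walk from $\supp v$ that visits exactly these nodes, once each. The monomial $\sigma_{i_0}\cdots\sigma_{i_r}$ therefore has a nonzero coefficient.
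\end{IEEEproof}

\section{Main Results}\label{results}

We first describe all states that can be confused with a regular state. We then derive the observability conditions and solve $\mathcal P_1$.

Let $\mathcal H_f$ be the span of the rows of $Df(x)-Df(y)$, over all $x,y\in\R^n$, and let
\[
\mathcal K=\mathcal H_f+\operatorname{span}\{e_j^\intercal:j\in\J\}.
\]
We say that $f$ is \emph{nonlinear in every unprobed direction} if $\dim\mathcal K=n$. Equivalently, there is no $u\ne0$ vanishing on $\J$ for which $Df(x)u$ is independent of $x$.

\begin{theorem}\label{main}
Let $\alpha$ be admissible, let $f,g:\R^n\to\R^n$ be of finite type, and let $x,x'$ be trajectories of $f,g$, respectively, with orders $\alpha$ and bounded on $[0,\infty)$. Suppose that $x(0)$ is regular, that every node of $\mathcal D(f)$ has a path to $\J$, and that $x$ and $x'$ give the same recording. Assume that
\begin{enumerate}
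\item[(a)] $g=f$, \quad or
\item[(b)] $f$ is nonlinear in every unprobed direction.
\end{enumerate}
Then there is a node-wise affine map $\Phi$, fixing every node of $\J$, such that $g\circ\Phi=\Lambda f$ on $\R^n$ and $x'(t)=\Phi(x(t))$ for all $t\geq0$. \hfill$\diamond$
\end{theorem}

The proof uses two lemmas about the subspace
\[
W=\operatorname{span}\{z(t):t\ge0\}\subseteq\R^{2n}.
\]
In both, $\alpha$ is admissible, $f$ and $g$ are of finite type, and $z$ is bounded. The idea is that the high Gamma coefficients in \eqref{rec} can be varied freely, as if they were inputs.

\begin{lemma}\label{hull}
For each $k\geq1$, the vectors $z_m$ with $|m|\ge k$ span $W$. If $h$ is of finite type and $h(Z)=0$, then $h$ vanishes on $W$. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Let $\ell$ be a row vector. If $\ell$ annihilates $W$, then $\ell Z=0$ by Lemma~\ref{series}(a). If $\ell z_m=0$ for all $|m|\ge k$, then $\ell Z$ is a polynomial without constant term. It vanishes by Lemma~\ref{series}(b), so $\ell$ annihilates $W$. This proves the first claim.

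Let $\mathbb K$ be a field of finite transcendence degree containing the Taylor coefficients of $F$ and $h$ at $0$. Take $k_0$ from Lemma~\ref{gamma}(b). For a family $\eta=(\eta_\mu)$ of nonzero reals with $\eta_0=1$, let $Z^\eta$ be the formal series defined by \eqref{rec} with $\eta$ in place of $\gamma$. Each coefficient of $h(Z^\eta)$ is a Laurent polynomial over $\mathbb K$ in finitely many $\eta_\mu$, and it vanishes at $\eta=\gamma$. By Lemma~\ref{gamma}(b), for $k\ge k_0$,
\begin{equation}\label{free}
h(Z^\eta)=0\quad\text{whenever }\eta_\mu=\gamma_\mu\text{ for all }|\mu|<k.
\end{equation}

Fix $m$ with $|m|=k\ge k_0$, and a real number $u\ne0$. In \eqref{free}, choose $\eta_m=\gamma_m/u$, and $\eta_\mu=\epsilon^{-|\mu|}$ for all other $\mu$ with $|\mu|\ge k$. For these other $\mu$, every ratio $\eta_{\mu-e_i}/\eta_\mu$ tends to zero as $\epsilon\to0$. By induction on the degree, $Z^\eta$ tends coefficientwise to $Z_{<k}+uz_ms^m$, where $Z_{<k}$ is the part of $Z$ of degree less than $k$. Hence
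\[
h(Z_{<k}+uz_ms^m)=0\qquad\text{for all }u\neq0.
\]
The term linear in $u$ gives $Dh(Z_{<k})z_m=0$. Therefore $[Dh(Z)]_\mu z_m=0$ whenever $|\mu|<|m|$ and $|m|\ge k_0$.

For fixed $\mu$, these vectors $z_m$ span $W$. So $(\partial_wh)(Z)=0$ for every $w\in W$. The directional derivative $\partial_wh$ is again of finite type, and the argument can be repeated. All derivatives of $h|_W$ thus vanish at $0$, and $h|_W=0$ by analyticity.
\end{IEEEproof}

Next, put
\[
\begin{aligned}
A&=Df(x(0)),& p(w)&=f(x(0)+w)-Aw,& R&=R_A(\sigma),\\
A'&=Dg(x'(0)),& p'(w')&=g(x'(0)+w')-A'w',& R'&=R_{A'}(\sigma).
\end{aligned}
\]
Write $\mathbf p(w,w')=(p(w),p'(w'))$ and $\mathbf R=\diag(R,R')=\sum_{\mu\neq0}\mathbf R_\mu\sigma^\mu$.

\begin{lemma}\label{relations}
If a row vector $\ell$ annihilates $W$, then $\ell\,\mathbf R(\sigma)\,\mathbf p(v)=0$ for every $v\in W$, identically in $\sigma$. \hfill$\diamond$
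\end{lemma}

\begin{IEEEproof}
Let $\mathbf p_\nu=[\mathbf p(Z)]_\nu$. Multiply \eqref{rec} by $\gamma_m\sigma^m$, sum over $m$, and solve for $\sum_m\gamma_mz_m\sigma^m$. This gives $\sum_m\gamma_mz_m\sigma^m=\mathbf R(\sigma)\sum_\nu\gamma_\nu\mathbf p_\nu\sigma^\nu$. Since $\ell z_m=0$,
\begin{equation}\label{conv}
0=\sum_{0\ne\mu\le m}\gamma_{m-\mu}\,\ell\,\mathbf R_\mu\mathbf p_{m-\mu}\qquad(m\neq0).
\end{equation}
Let $\mathbb K$ be a field of finite transcendence degree containing the entries of $\ell$ and the Taylor coefficients of $F$ at $0$. Take $k_0$ from Lemma~\ref{gamma}(b). Since $D\mathbf p(0)=0$, the vector $\mathbf p_\nu$ involves only those $z_m$ with $|m|<|\nu|$. So its entries lie in $\mathbb K_{|\nu|}$.

We show, by induction on $r=|\mu|$, that
\[
h_\mu(v)=\ell\,\mathbf R_\mu\big(\mathbf p(v)-\mathbf p(0)\big)
\]
vanishes on $W$. Take $|m|=k+r$ with $k\ge k_0$ in \eqref{conv}. The terms with $|\mu|<r$ vanish by the induction hypothesis. The terms with $|\mu|>r$ lie in $\mathbb K_k$. Each term with $|\mu|=r$ is an element of $\mathbb K_k$ times $\gamma_{m-\mu}$, where $|m-\mu|=k$. These Gamma values are algebraically independent over $\mathbb K_k$, so each of their coefficients is zero.

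Thus $\ell\,\mathbf R_\mu\mathbf p_\nu=0$ whenever $|\mu|=r$ and $|\nu|\ge k_0$. In other words, $h_\mu(Z)$ is a polynomial without constant term. It is zero by Lemma~\ref{series}(b), and $h_\mu|_W=0$ by Lemma~\ref{hull}. This completes the induction.

Now only the term $\mu=m$ remains in \eqref{conv}, and it gives $\ell\,\mathbf R_m\mathbf p(0)=0$. The lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $b=f(x(0))$ and $b'=g(x'(0))$. All $b_i$ are nonzero, so we can define $\Lambda=\diag(b_i'/b_i)$. We do not yet know that it is invertible.

By \eqref{rec}, $W$ contains $\gamma_{e_i}z_{e_i}=(b_ie_i,b_i'e_i)$. So it contains $(w,\Lambda w)$ for every $w\in\R^n$. Its annihilator therefore has the form $\{(-c\Lambda,c):c\in\mathcal C\}$ for a space $\mathcal C$ of row vectors. Lemma~\ref{relations} reads
\begin{equation}\label{key}
c\Lambda R\,p(w)=cR'p'(w')\qquad\text{for all }c\in\mathcal C,\ (w,w')\in W.
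\end{equation}
By analyticity and continuity, $x_j(t)=x_j'(t)$ for all $t\ge0$ and $j\in\J$. Hence $e_j^\intercal\in\mathcal C$, $\lambda_j=1$ and $x_j(0)=x_j'(0)$ for $j\in\J$.

\emph{Step 1: the nonlinear directions are observed.}
Let $Q$ be the set of nodes with a path in $\mathcal D(A)$ to $\supp(\mathcal C\Lambda)$. Let $u$ be annihilated by $\mathcal C\Lambda$, so that $(u,0)\in W$. Comparing \eqref{key} at $(w,\Lambda w)$ and at $(w+u,\Lambda w)$ gives
\[
c\Lambda R\,\big(p(w+u)-p(w)\big)=0\qquad(c\in\mathcal C).
\]
By Lemma~\ref{path}, $p_i(w+u)=p_i(w)$ for $i\in Q$. Hence $Dp_i(w)\in\mathcal C\Lambda$ for all $i\in Q$ and all $w$.

Let $k\to i$ be an edge of $\mathcal D(f)$ with $i\in Q$. Either $A_{ik}\ne0$, or $\partial_kp_i\not\equiv0$ and then $k\in\supp(\mathcal C\Lambda)$. In both cases $k\in Q$. Since $\J\subseteq Q$ and every node has a path to $\J$, the set $Q$ contains all nodes. The rows of the matrices $Dp(w)$ span $\mathcal H_f$, so
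\begin{equation}\label{KinC}
\mathcal K\subseteq\mathcal C\Lambda .
\end{equation}

\emph{Step 2: an invariant space.} We claim that:
\begin{enumerate}
\item[(P1)] $\mathcal K\subseteq\mathcal C$ and $\mathcal K\Lambda=\mathcal K$;
\item[(P2)] the rows of $A'-A$ lie in $\mathcal K$;
\item[(P3)] every node has a path in $\mathcal D(A')$ to $\supp\mathcal K$.
\end{enumerate}
In case (b), \eqref{KinC} forces $\Lambda$ to be invertible and $\mathcal C$ to be the whole space. The three claims follow at once.

Consider case (a), and write $\mathcal H=\mathcal H_f$. As $Q$ contains all nodes, Lemma~\ref{path} shows that no nonzero vector is annihilated by all the series $c\Lambda R$, $c\in\mathcal C$. So the coefficients of these series span all row vectors. Taking suitable linear combinations of the coefficients of \eqref{key}, we obtain a constant matrix $M$ with
\[
p(w)=Mp'(w')\qquad\text{on }W.
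\]
Differentiate this identity along $W$ at $(w,\Lambda w)$. If $h$ is a row of $Dp(w)$ and $h'$ is the corresponding row of $MDp'(\Lambda w)$, then $(-h,h')$ annihilates $W$. Thus $h'\in\mathcal C$ and $h=h'\Lambda$. Also $h'\in\mathcal H$, because $g=f$. Therefore
\[
\mathcal H\subseteq(\mathcal H\cap\mathcal C)\Lambda.
\]
Comparing dimensions gives $\mathcal H\subseteq\mathcal C$ and $\mathcal H\Lambda=\mathcal H$. This proves (P1), and (P2) holds by the definition of $\mathcal H$.

For $k\notin\supp\mathcal K$, the $k$th column of $Df$ is constant. So every edge of $\mathcal D(f)$ leaving $k$ belongs to $\mathcal D(A')$. Following a path to $\J$ until it first meets $\supp\mathcal K$ proves (P3).

\emph{Step 3: the linear parts are conjugate.}
Let $B=A'\Lambda-\Lambda A$. We show that $B=0$ and that $\Lambda$ is invertible. Let the rows of $C$ form a basis of $\mathcal K$. By (P1), $C\Lambda=TC$ with $T$ invertible. Since $\Sigma$ commutes with $\Lambda$,
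\begin{equation}\label{res}
R'\Lambda-\Lambda R=R'BR.
\end{equation}
Hence \eqref{key} at $w=w'=0$, where $p(0)=b$ and $p'(0)=\Lambda b$, gives
\begin{equation}\label{BR}
CR'BRb=0.
\end{equation}

Let $V_r$ be the set of nodes whose shortest path to $\supp\mathcal K$ in $\mathcal D(A')$ has length $r$. By (P3), these layers cover all nodes. The nonzero columns of $C$ are exactly those indexed by $V_0$. For $j\in V_r$, the part of lowest degree of $CR'e_j$ is $\sigma_j\pi_j$, where
\[
\pi_j=Ce_j\quad(r=0),\qquad \pi_j=\sum_{i\in V_{r-1}}A'_{ij}\sigma_i\pi_i\quad(r\geq1).
\]
By induction, $\pi_j$ is a nonzero vector of homogeneous polynomials of degree $r$. It involves only the variables of the layers below $V_r$.

We prove, by induction on $r$, that every $j\in V_r$ satisfies
\begin{equation}\label{layer}
T\pi_j=\lambda_j\pi_j\qquad\text{and}\qquad e_j^\intercal B=0.
\end{equation}
For $r=0$, the first identity follows from $TC=C\Lambda$. Let $r\ge1$. Then $Ce_j=0$, so $A$ and $A'$ have the same $j$th column by (P2). For $i\in V_{r-1}$, the induction hypothesis gives $0=B_{ij}=(\lambda_j-\lambda_i)A'_{ij}$. Thus $\lambda_i=\lambda_j$ for every $i$ that contributes to $\pi_j$, and the first identity follows.

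For the second identity, take the part of degree $r+2$ in \eqref{BR}. The rows of $B$ in lower layers vanish, and higher layers contribute only higher degrees. So
\[
\sum_{j\in V_r}\sum_{k=1}^nB_{jk}\,b_k\,\sigma_j\sigma_k\,\pi_j=0.
\]
View this as a polynomial in the variables $\sigma_j$, $j\in V_r$, and recall that every $b_k$ is nonzero. Its linear part gives $B_{jk}=0$ for $j\in V_r$ and $k\notin V_r$. Its quadratic part gives $B_{jj}=0$ and
\[
B_{jk}b_k\pi_j+B_{kj}b_j\pi_k=0\qquad(j\neq k\text{ in }V_r).
\]
Suppose that $B_{jk}\ne0$ for such a pair. Then $\pi_j=\theta\pi_k$ for a real $\theta\ne0$, so $\lambda_j=\lambda_k$ by the first identity in \eqref{layer}. Put $u=e_j-\theta e_k$. We have $Cu=0$: for $r=0$ this says $\pi_j=\theta\pi_k$, and for $r\geq1$ both columns of $C$ vanish. By (P2), $A'u=Au$. Since $\Lambda u=\lambda_ju$,
\[
(Bu)_j=\lambda_j(A'u)_j-\lambda_j(Au)_j=0.
\]
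But $(Bu)_j=B_{jj}-\theta B_{jk}\ne0$. This contradiction proves \eqref{layer}.

Hence $B=0$. Moreover, each $\lambda_j$ is an eigenvalue of $T$, and so it is nonzero.

\emph{Step 4: the fields are conjugate.}
By \eqref{res}, $\Lambda R=R'\Lambda$. So \eqref{key} at $(w,\Lambda w)$ gives
\[
CR'\big(p'(\Lambda w)-\Lambda p(w)\big)=0.
\]
Lemma~\ref{path} and (P3) yield $p'(\Lambda w)=\Lambda p(w)$. Adding $A'\Lambda w=\Lambda Aw$, we get
\[
g(x'(0)+\Lambda w)=\Lambda f(x(0)+w)\qquad\text{for all }w.
\]
Thus $\Phi(x)=x'(0)+\Lambda(x-x(0))$ satisfies $g\circ\Phi=\Lambda f$ and fixes every node of $\J$. Uniqueness of solutions gives $x'(t)=\Phi(x(t))$.
\end{IEEEproof}

We now turn to placement. Let $\mathcal S\subseteq\mathbb F_2^n$ be the set of $\varepsilon$ for which $f$ has a symmetry with $\lambda_i=(-1)^{\varepsilon_i}$ for all $i$. Symmetries form a group, so $\mathcal S$ is a linear subspace. We call it the \emph{reflection code} of $f$. Under A3, it is the only information about symmetries that is needed.

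\begin{theorem}\label{conditions}
Under A1--A3, the network \eqref{dyn} is generically observable from $\J$ if and only if the following two conditions hold:
\begin{enumerate}
\item[(i)] $\J$ meets every sink SCC of $\mathcal D(f)$;
\item[(ii)] no nonzero $\varepsilon\in\mathcal S$ vanishes on $\J$.
\end{enumerate}
If they hold, every regular state is determined. Otherwise, the determined states lie in a null set. \hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
A symmetry $\Phi$ maps the set of equilibria onto itself. So $\Phi_i$ preserves the projection of this set onto the $i$th axis, and it fixes the midpoint $x_i^*$ of the convex hull of that projection. Thus every symmetry has the form $x^*+w\mapsto x^*+\Lambda w$.

Form an integer matrix $E$, possibly with infinitely many rows, as follows. For each $i$ and each monomial $w^m$ in the Taylor series of $f_i(x^*+w)$, include the row $m-e_i$. An invertible diagonal $\Lambda$ gives a symmetry if and only if $\prod_k\lambda_k^{a_k}=1$ for every row $a$ of $E$. In particular,
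\begin{equation}\label{code}
\mathcal S=\ker(E\bmod2).
\end{equation}

If (i) fails, the recording does not depend on the initial values in some sink SCC, so no state is determined. If (ii) fails, some symmetry $\Phi$ other than the identity fixes every node of $\J$. Then $x(0)$ and $\Phi(x(0))$ give the same recording, and they differ outside a proper affine subspace.

Now assume (i) and (ii), and let $x(0)$ be regular. By Theorem~\ref{main}(a), any state with the same recording is $\Phi(x(0))$ for a symmetry with $\lambda_j=1$ on $\J$. By (ii), the columns of $E$ outside $\J$ are independent modulo $2$. So some square submatrix on these columns has an odd determinant $\Delta$. Combining the corresponding equations by the adjugate matrix gives $\lambda_k^\Delta=1$ for every $k\notin\J$. Since $\lambda_k$ is real and $\Delta$ is odd, $\lambda_k=1$. Hence $\Phi$ is the identity.
\end{IEEEproof}

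Call an edge $k\to i$ \emph{monotone} if $\partial f_i/\partial x_k$ does not change sign on $\R^n$, so that the connection is either excitatory or inhibitory.

\begin{corollary}\label{monotone}
Assume A1--A3, and let every edge between distinct nodes be monotone. Then \eqref{dyn} is generically observable from $\J$ if and only if $\J$ meets every sink SCC. In particular, any single probe suffices if $\mathcal D(f)$ is strongly connected. \hfill$\diamond$
\end{corollary}

\begin{IEEEproof}
A symmetry satisfies $\lambda_k(\partial_kf_i)\circ\Phi=\lambda_i\,\partial_kf_i$. So $\lambda_k$ and $\lambda_i$ have the same sign along a monotone edge. If $\varepsilon\in\mathcal S$ vanishes on $\J$ and every node has a path to $\J$, then $\varepsilon=0$. Thus (i) implies (ii).
\end{IEEEproof}

The corollary covers the Hopfield networks
\[
f_i(x)=-d_ix_i+\sum_ka_{ik}\tanh x_k+c_i,\qquad d_i>0,
\]
with admissible orders in $(0,2)^n$, for \emph{every} choice of the weights and biases. If (i) holds, each unprobed node has an outgoing edge, and these networks also satisfy hypothesis (b) of Theorem~\ref{main}. One recording from a regular state then determines their wiring diagram as well.

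A continuous recording is not essential. Sontag~\cite{Sontag} proved the following for a response that is jointly analytic in a parameter in $\R^n$ and an experiment in a connected analytic manifold: almost every choice of $2n+1$ experiments separates all pairs of parameters that any experiment separates. The proof of Lemma~\ref{series}, with $x(0)$ as an additional parameter, shows that $x(t)$ is jointly analytic in $x(0)$ and $t>0$. So Theorem~\ref{conditions} remains true when the recording consists of $2n+1$ samples, for almost every choice of sampling times in $(t_1,t_2)$.

Algorithm~\ref{alg} meets both conditions of Theorem~\ref{conditions} with the fewest probes. It follows the three-set pattern of the algorithm in~\cite{PBP}, with a matroid intersection in place of the bipartite matching.

\begin{algorithm}[h]
\small
\KwIn{The digraph $\mathcal D(f)$, and a $\rho\times n$ matrix $G$ over $\mathbb F_2$ whose rows form a basis of $\mathcal S$}
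\KwOut{A minimum set of probes $\J$}

\textbf{Step 1.} Find the sink SCCs $\mathcal N_1,\ldots,\mathcal N_\beta$.

\textbf{Step 2.} Find a largest set $\J'$ of nodes that lie in pairwise different sink SCCs and index linearly independent columns of $G$. Let $\kappa=|\J'|$.

\textbf{Step 3.} Choose a set $\J''$ of $\rho-\kappa$ nodes such that the columns indexed by $\J'\cup\J''$ form a basis of $\mathbb F_2^\rho$.

\textbf{Step 4.} Let $\J'''$ contain one node from each sink SCC that $\J'$ does not meet.

\textbf{Step 5.} Return $\J=\J'\cup\J''\cup\J'''$.
\caption{Minimum probe placement for a nonlinear fractional-order network}\label{alg}
\end{algorithm}

\begin{theorem}\label{algorithmThm}
Under A1--A3, Algorithm~\ref{alg} solves $\mathcal P_1$ in time polynomial in $n$, and the minimum number of probes is
\[
\beta+\rho-\kappa .
\]
If $f$ is a polynomial map of fixed degree with rational coefficients, the input of the algorithm can also be computed from $f$ in polynomial time. \hfill$\diamond$
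\end{theorem}

\begin{IEEEproof}
Condition (ii) says that the columns of $G$ indexed by $\J$ span $\mathbb F_2^\rho$. So the output satisfies (i) and (ii), and it has at most $\kappa+(\rho-\kappa)+(\beta-\kappa)$ elements.

Conversely, any feasible set contains a set $\J_1$ of $\rho$ nodes that indexes a basis. It also contains a set $\J_2$ with exactly one node from each sink SCC and no others. The set $\J_1\cap\J_2$ is a candidate in Step 2. Hence $|\J_1\cup\J_2|\ge\rho+\beta-\kappa$.

Step 2 is the intersection of a binary matroid with a partition matroid, which is solvable in polynomial time~\cite{Edmonds}. The other steps are graph search and Gaussian elimination.

Now let $f$ be a polynomial map of degree $\delta$. Its digraph is read from its monomials. To find $\mathcal S$, we compute a point fixed by every symmetry with all $\lambda_i=\pm1$. Let $f^{c,k}$ be the homogeneous part of degree $k$ of $w\mapsto f(c+w)$. Put $L_{\delta+1}=\R^n$. For $k=\delta,\ldots,0$, let $L_k$ be the set of $c\in L_{k+1}$ that minimize the sum of the squared coefficients of $f^{c,k}$.

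Inductively, $L_{k+1}$ is an affine subspace on which $f^{c,k+1}$ does not depend on $c$. The derivative of $f^{c,k}$ with respect to $c$ in a direction $v$ is the polynomial $Df^{c,k+1}(w)v$. So $c\mapsto f^{c,k}$ is affine on $L_{k+1}$. Therefore $L_k$ is obtained by linear least squares, and it is an affine subspace on which $f^{c,k}$ is constant.

Two different points of $L_0$ would give a nonzero translation that preserves $f$, contradicting A3. So $L_0$ is a single point $c$. A symmetry with all $\lambda_i=\pm1$ satisfies $f(\Phi(y)+w)=\Lambda f(y+\Lambda w)$ for all $y$. It therefore preserves each sum of squares and each $L_k$, and it fixes $c$.

Consequently \eqref{code} holds with $E$ formed at $c$, and a basis of $\mathcal S$ is found by elimination over $\mathbb F_2$. For fixed $\delta$, this takes a fixed number of linear algebra computations of polynomial size.
\end{IEEEproof}

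\section{AN ILLUSTRATIVE EXAMPLE}\label{example}

We first show that the results depend on the memory, and not merely on the nodes having different time scales. Let $n\ge3$ and $\phi(u)=ue^{\arctan u}$, an increasing bijection of $\R$. For arbitrary rates $\theta_i>0$, consider a hub driven by $n-1$ leaves:
\[
f_1=\theta_1\Big(-x_1+\tanh\prod_{i=2}^n\phi(x_i)\Big),\qquad
f_i=\theta_i\Big(-x_i+\frac{x_i^2}{1+x_i+x_i^2}\Big)\quad(i\ge2).
\]
This is a leaky network of finite type. Its only equilibrium is $0$, and its only sink SCC is $\{1\}$.

Suppose that all orders equal one. For the leaves, $f_i=-\theta_i\phi(x_i)/\phi'(x_i)$, so $\phi(x_i(t))=e^{-\theta_it}\phi(x_i(0))$. If two leaves $i,k$ are unprobed, we may multiply $\phi(x_i(0))$ and divide $\phi(x_k(0))$ by the same factor without changing the recording. The hub must be probed as well. So at least $n-1$ probes are needed, whatever the rates.

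Now take any admissible $\alpha\in(0,2)^n$, however close to $(1,\ldots,1)$. The monomial $x_i^2$ in $f_i$ forces $\varepsilon_i=0$ for every $\varepsilon\in\mathcal S$ and $i\ge2$. The monomial $x_2\cdots x_n$ in $f_1$ then forces $\varepsilon_1=0$. Thus $\beta=1$ and $\rho=\kappa=0$. One probe at the hub determines every regular state.

The digraph alone does not always give the answer. Consider instead
\[
f_1=-x_1+\sum_{i=2}^n\tanh^2x_i,\qquad f_i=-x_i+\tanh x_1\,\tanh x_i\quad(i\ge2).
\]
This leaky network is strongly connected, and its only equilibrium is $0$. By \eqref{code}, $\mathcal S=\{\varepsilon:\varepsilon_1=0\}$. So $\beta=\kappa=1$ and $\rho=n-1$. For admissible orders in $(0,2)^n$, the minimum is $n-1$ probes, one at each leaf.

\section{CONCLUSIONS AND FURTHER RESEARCH}\label{conclusions}

We solved the minimum probe placement problem for continuous-time nonlinear fractional-order networks under A1--A3. The answer depends only on the sink components of the digraph and on the reflection symmetries of the vector field. It does not depend on the observation window, or on which admissible orders satisfying A2 are used.

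Several questions remain open. Some orders must be excluded, as Section~\ref{example} shows, but we do not exhibit an explicit admissible vector. It would be valuable to replace admissibility by a checkable condition. Our results concern uniqueness from exact data and give no bound on the effect of noise. Finally, the proofs use the continuous-time expansion \eqref{rec}, so they do not cover nonlinear versions of the discrete-time recursion in~\cite{PBP}.

\end{document}
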